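# The Price of Complete Lyapunov Abstraction in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov abstraction turns a dynamical system into a timed automaton, with one clock for each partitioning function and one location for each cell. Following a criterion of Wisniewski and Sloth, we call it complete if all trajectories that visit the slice between two level sets cross it in the same time. We study the smooth systems $\dot w=v(w,z)$, $\dot z=1$ on $\mathbb R^2\times\mathbb R$ with $|v|\le\eta$, for a fixed $0<\eta\le1$. Cells that meet the unit cube must have diameter at most $\varepsilon$.

All these systems have a sound abstraction with three clocks and $O(\varepsilon^{-3})$ cells. We show that complete abstractions have a threshold at $\varepsilon^{-2/3}$ clocks, up to constant factors. Above it, $O(\varepsilon^{-3})$ cells suffice for every system in the class. Below it, the least number of cells is unbounded over the class. For any fixed number of clocks and small $\varepsilon$, the least number of cells can be exponential in the Lipschitz constant of the vector field.

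## 1 Introduction

One way to verify a dynamical system is to replace it by a timed automaton [1]. In a Lyapunov abstraction, the state space is cut along level sets of functions that do not increase along trajectories. Each function supplies a clock and each cell a location. Bounds on the time between consecutive level sets give a sound abstraction, and a complete abstraction requires this time to be constant.

Wisniewski and Sloth [2] found that saddle points obstruct completeness, since they force a partitioning function to be constant on stable or unstable manifolds. They therefore recommend sound abstractions. Is completeness affordable when this obstruction is absent?

Consider the systems
$$\dot w=v(w,z),\qquad \dot z=1,\qquad (w,z)\in\mathbb R^2\times\mathbb R,\qquad |v|\le\eta\le1. \tag{1}$$
They have no equilibria and no recurrence, and $z$ is already an exact clock. A single grid, given by three affine functions, yields a sound abstraction of all of them. At mesh $\varepsilon$ it has $O(1/\varepsilon)$ level sets, so it can be made complete by giving each level set its own clock. The question is how many of these clocks can be saved.

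Abstraction of continuous systems by timed automata was proposed in [3], and the Lyapunov method was developed in [4, 5, 6]. The closest quantitative statements are in [4]: refinable abstractions in dimension $n$ need $n$ functions, and hyperbolic linear systems have complete abstractions with $n$ functions. Lower bounds on the size of finite abstractions of discrete-time systems, in terms of their average accuracy, were recently derived by rate-distortion theory [7]. They concern sound abstractions without clocks. We know of no earlier bound that separates the sizes of sound and complete Lyapunov abstractions.

In this paper, we show that the right number of clocks for (1) has order $\varepsilon^{-2/3}$. Throughout, completeness means constant transit times (Definition 2), cells are connected, and the mesh is measured on the unit cube.

- If $k\le(\eta/(200\varepsilon))^{2/3}$, then for every $N$ some system (1) has no complete partition of mesh $\varepsilon$ with $k$ functions and at most $N$ cells (Theorem 1).
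- With $O(\varepsilon^{-2/3})$ functions, every system (1) has one with $O(\varepsilon^{-3})$ cells (Theorem 2).

The system in Theorem 1 must depend on $N$, because a Lipschitz constant $\Lambda$ allows three clocks and $e^{O(\Lambda)}\varepsilon^{-3}$ cells. Proposition 1 shows that no fixed number of clocks removes this exponential.

The exponent comes from extremal graph theory. Regard the clocks as vertices, and join two of them when their level sets intersect. We force about $1/\varepsilon$ edges and forbid certain four-cycles. The count then follows Kővári, Sós and Turán [8], and the matching construction uses incidence graphs of projective planes, as in Reiman [9]. We also borrow Smale's horseshoe [10] and the shrinking idea of the Alexander trick.

Section 2 collects preliminaries, and Section 3 defines partitions and their cost. Section 4 proves the lower bound and Section 5 the upper bound, followed by two examples on the role of the hypotheses. Section 6 concludes.

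### 1.1 Notation

We write $w=(p,q)$ and $\Omega=[0,1]^3$, and we assume $0<\varepsilon,\eta\le1$. Smooth means $C^\infty$. Rectangles have sides parallel to the axes. A set *crosses* a closed rectangle if it contains a path in the rectangle that joins the two vertical sides. *Crossing vertically* is defined likewise.

## 2 Preliminaries

This section fixes the class of systems and lists the topological results that we use.

### 2.1 Dynamical Systems

Let $\mathcal V_\eta$ be the set of smooth vector fields $f=(v,1)$ as in (1), and let $\Phi_t$ be the flow of $f$. Each trajectory meets $\{z=0\}$ in one point $y\in\mathbb R^2$. Together with $t=z$, this gives global coordinates $(y,t)$ in which the flow is translation in $t$. We put $\pi(y,t)=y$ and call $\pi(A)$ the *shadow* of $A$.

### 2.2 Topology of the Plane

A diffeomorphism of the plane is *admissible* in an open rectangle $R$ if it is the time-one map of a smooth time-dependent field with compact support in $R$. These maps form a group. We use four standard facts.

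**(P1)** A set that crosses a rectangle meets every set that crosses it vertically [11].

**(P2)** If a compact subset of a rectangle meets every path in the rectangle joining the vertical sides, then it contains a continuum joining the horizontal sides [11].

**(P3)** Take finitely many disjoint, smoothly embedded closed squares in $R$. Every orientation-preserving smooth embedding of their union into $R$ extends to an admissible diffeomorphism (the disc theorem, [12, Ch. 8]).

**(P4)** A homeomorphism between smooth surfaces can be approximated by diffeomorphisms in the fine $C^0$ topology [13].

## 3 Partitions and Their Cost

We recall the construction of [2, Sections 4 and 5] and introduce the quantity to be bounded.

**Definition 1 (Partition).** A partition is given by $C^1$ functions $\varphi_1,\dots,\varphi_k:\mathbb R^3\to\mathbb R$ with $\psi_i=d\varphi_i(f)\le0$, and finitely many chosen values in the range of each function. The set $\varphi_i^{-1}(a)$, for a chosen value $a$, is the *level* $(i,a)$. Levels are regular and intersect transversally: at each point, the differentials of the functions that take a chosen value there are linearly independent.

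The chosen values of $\varphi_i$ divide $\mathbb R$ into closed intervals, whose preimages are *slices*. An *extended cell* is an intersection of one slice of each function, and a *cell* is a connected component of an extended cell. The *mesh* is the supremum of the diameters of the cells that meet $\Omega$.

The associated automaton has $k$ clocks, and its locations are the cells. The *core* of a cell consists of its points that lie on no level. Since a cell is locally an orthant, its core is open, path connected and dense in the cell.

**Definition 2 (Complete Partition).** A partition is complete if for every $i$ and any two chosen values $a,b$ of $\varphi_i$ there is a time $T$ such that
$$\operatorname{sgn}\big(\varphi_i(\Phi_T(x))-b\big)=\operatorname{sgn}\big(\varphi_i(x)-a\big)\quad\text{for all }x. \tag{2}$$

Proposition 1 of [2] displays only the inclusion of the time-$T$ image of one level in the next. It also sets both the guard and the invariant equal to $T$. The automaton thus asserts that every trajectory visiting the slice crosses it in time exactly $T$, and this assertion implies (2). Condition (2) holds whenever $\psi_i$ is a continuous negative function of $\varphi_i$ between the two levels, as in the examples of [2].

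Let $N_f(k,\varepsilon)$ be the least number of cells of a complete partition with at most $k$ functions and mesh at most $\varepsilon$, or $\infty$ if there is none. Comparing volumes gives $N_f(k,\varepsilon)\ge\varepsilon^{-3}$.

**Example 1.** Take the functions $p/2-z$, $q/2-z$ and $-z$, with values spaced $\varepsilon/10$ apart in $[-2,2]$. This partition has mesh at most $\varepsilon$ and $O(\varepsilon^{-3})$ cells. For every $f\in\mathcal V_\eta$ we have $|\psi_i+1|\le\eta/2$. Hence it gives a sound abstraction [4, Proposition 7], whose upper and lower transit times have ratio at most $(2+\eta)/(2-\eta)$.

**Example 2.** Let $f\in\mathcal V_\eta$ be $\Lambda$-Lipschitz. The functions $y_1-t$, $y_2-t$ and $-t$ satisfy (2) for all values. Space the values $\varepsilon e^{-2\Lambda}/10$ apart in $[-4,4]$. By Grönwall's inequality the mesh is at most $\varepsilon$, so $N_f(3,\varepsilon)=O(e^{6\Lambda}\varepsilon^{-3})$.

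## 4 Systems without Small Complete Abstractions

In this section we construct a field for given $k$ and $N$. We rescale space and time by $1/\varepsilon$, which preserves the bound on $v$. The construction occupies a box $[-5,5]^2\times[0,Z]$, which we eventually place inside the rescaled cube. Call a partition *small* if it has at most $k$ functions and at most $N$ cells, and the cells meeting the box have diameter at most $1$.

### 4.1 Three Lemmas

The first lemma says that a bound on the speed does not restrict how a rectangle can be rearranged. Put $\ell=21/\eta$.

**Lemma 1.** *Let $g$ be admissible in a rectangle $R$ with sides at most $10$. Then $g$ is the time-$\ell$ map of a smooth field $v$ with compact support in $R\times(0,\ell)$ and $|v|\le\eta$.*

*Proof.* Center $R$ at the origin. Let $g$ be generated by a field $u$ that vanishes for times near $0$ and $1$ and is supported in a smaller concentric rectangle $R_0$. Let $\chi:R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $R_0$. Choose $0<\mu<1$ with $\mu\sup|u|\le\eta$.

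Let $s(t)$ decrease from $1$ to $\mu$ in time $10/\eta$, with $|\dot s|\le\eta/8$ and $s$ constant near both ends. The field $(\dot s/s)\chi(w/s)w$ has norm at most $\eta$, because $|w|\le8s$ on its support. The map $D$ that it generates equals $w\mapsto\mu w$ on $R_0$.

Next run $\mu u(w/\mu,t)$ for unit time, which generates $DgD^{-1}$. Finally reverse the first step. The composite is $g$, and the total time is at most $\ell$. ∎

The second lemma produces intersecting levels. A *sheet* is a set $\{p_0\}\times[-1,1]\times[z^-,z^+]$ in the box, with $z^+\ge z^-+2$.

**Lemma 2.** *For a small partition and a sheet $\Pi$, there are levels $\lambda_0,\dots,\lambda_r$ with $1\le r\le kN+1$, consecutive ones distinct, and points $x_l\in\Pi\cap\lambda_{l-1}\cap\lambda_l$. The point $x_1$ has height at most $z^-+2$, and $x_r$ has height at least $z^+-2$.*

*Proof.* A path in $\Pi$ that avoids all levels lies in one cell, so it cannot join $q=-1$ to $q=1$. By (P2), the union of the levels contains a continuum $Y\subseteq\Pi$ from bottom to top.

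The component of $Y\cap\{z\le z^-+2\}$ through a bottom point reaches height $z^-+2$. Suppose none of its points lay on two levels. Being connected, it would lie in one level and miss all the others. It would then lie in one cell, although its diameter is at least $2$. This gives $x_1$, and $x_r$ is found in the same way.

Since $Y$ is connected, any two levels meeting $Y$ are linked by a chain of levels in which consecutive members intersect on $Y$. Each function has fewer than $N$ chosen values, because each of its slices contains a core. A shortest chain between a level through $x_1$ and a level through $x_r$ therefore gives the bound on $r$. ∎

Call a closed interval $I\subseteq[-1,1]$ *good* if it contains no endpoint of the projection of a cell to the $p$-axis. Among $2N+1$ disjoint intervals, one is good. If $I$ is good and $p_0\in I$, a cell that meets the sheet extends beyond both ends of $I$ and stays in $|q|\le2$. Hence:

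$(\ast)$ *The core of every cell meeting the sheet contains a path whose $w$-coordinate crosses $I'\times[-3,3]$ for every closed subinterval $I'\subseteq I$.*

The third lemma shows that a chain of dense sets with few components cannot change its direction. Put
$$r_0=kN+1,\qquad K=(4N+7)(2N+3),\qquad n=K^{r_0},\qquad\delta=\frac1{2n-1},$$
and let $B_s=[(2s-2)\delta,(2s-1)\delta]$ for $1\le s\le n$.

**Lemma 3.** *Let $U_l,V_l$, for $1\le l\le r\le r_0$, be open subsets of the plane with $U_l\cap V_l=\emptyset$. Assume that*

1. *each of $U_l$, $V_l$, $U_l\cap V_{l+1}$ and $V_l\cap U_{l+1}$ has at most $N$ components;*
2. *$U_1$ and $V_1$ cross every $[0,1]\times B_s$;*
3. *$U_r$ crosses every $B_s\times[0,1]$ vertically.*

*Then one of the sets $U_l,V_l$ misses a closed square of side $\delta$ in $[0,1]^2$.*

*Proof.* Suppose that all these sets meet all such squares. We show by induction that there are an interval $J_l$ of length $5^{1-l}$ and $K^{r_0+1-l}$ disjoint *bands* $J_l\times B\subseteq[0,1]^2$ of height at least $\delta$, each crossed by both $U_l$ and $V_l$. For $l=1$ this is assumption 2.

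Let $l<r$. Split the bands into groups of $4N+7$ consecutive ones, and let $R$ denote the smallest rectangle containing a group. Discard the groups for which $R$ contains a whole component of $U_{l+1}$ or $V_{l+1}$. There are at most $2N$ of them. Fix a remaining group.

*Claim.* Every point of $V_{l+1}$ in the middle band is joined to a vertical side of $R$ by a path in $V_{l+1}\cap R$.

Some path $\gamma$ in $V_{l+1}\cap R$ joins the point to $\partial R$. If it does not end on a vertical side, then by symmetry it ends on the top. Number the bands above the middle one from $1$ to $2N+3$. By (P1), $\gamma$ meets $U_l$ in each of the $N+1$ even bands. Two of these points are joined by a path in $U_l\cap V_{l+1}$.

This second path cannot vertically cross either of the two odd bands adjacent to its starting band, because $V_l$ crosses them. It therefore reaches a vertical side of $R$ before leaving $R$. Following $\gamma$ and then this path proves the claim. The same argument applies to $U_{l+1}$.

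Divide $J_l$ into five equal parts. Each has length at least $\delta$, so the middle band contains points of $V_{l+1}$ over the second part and over the fourth. By the claim, $V_{l+1}$ crosses at least two of the three subrectangles of $R$ over the first, third and fifth parts. So does $U_{l+1}$. Hence one subrectangle is crossed by both.

At least $(2N+3)K^{r_0-l}-2N\ge3K^{r_0-l}$ groups remain, and a third of them select the same part. Taking this part as $J_{l+1}$ completes the induction.

Finally, $J_r$ has length at least $3\delta$ and so contains some $B_s$. Then $V_r$ crosses $B_s\times[0,1]$, which contradicts assumption 3 and (P1). ∎

### 4.2 The Vector Field

Fix $M\ge4$, the number of *rounds*. Choose $2N+1$ disjoint closed intervals $I_\nu\subseteq[-1,1]$, called *columns*. We equip each column with three kinds of objects.

- **Gates.** A gate is a rectangle $I'\times[-3,3]$, where $I'$ is a closed interval in the right half of $I_\nu$.
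- **A folded square.** Let $R_\nu$ be the product of the open left half of $I_\nu$ with $(-4,4)$. Choose a diffeomorphism $\theta_\nu$ of the plane that folds $[0,1]^2$ into $R_\nu$ like a horseshoe with $n$ legs. That is, it maps each $[0,1]\times B_s$ onto a rectangle $I'\times[-3,3]$, vertical sides to vertical sides. By (P3), some $\rho_\nu$ admissible in $R_\nu$ acts on $\theta_\nu([0,1]^2)$ as the quarter turn of $[0,1]^2$.
- **Spots.** Choose finitely many disjoint closed squares in $[0,1]^2$ such that every square of side $\delta$ in $[0,1]^2$ contains one. Their images under $\theta_\nu$ are the spots.

A *test* consists of an ordered list of four distinct rounds $m_1,\dots,m_4$, columns $\nu_1,\nu_2$ and spots $\beta_3,\beta_4$. Assign disjoint closed squares $Q\subseteq(-5,5)^2$ to the finitely many tests. By (P3), there are maps $H_1,\dots,H_M$, admissible in $(-5,5)^2$, such that for every test:

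- $H_{m_1}$ maps $Q$ onto a gate of column $\nu_1$, vertical sides to vertical sides;
- $H_{m_2}$ maps $Q$ onto a gate of column $\nu_2$, horizontal sides to vertical sides;
- $H_{m_3}(Q)\subseteq\beta_3$ and $H_{m_4}(Q)\subseteq\beta_4$.

These requirements are compatible, since different tests can use disjoint gates and disjoint parts of the spots.

The rounds follow each other from $z=0$ on. Round $m$ has four phases, and the moving ones are realized by Lemma 1.

1. In time $\ell$, bring each trajectory $y$ to the position $H_m(y)$.
2. Rest for time $4$.
3. In time $\ell$, apply all $\rho_\nu$, moving no point outside the rectangles $R_\nu$.
4. Rest for time $4$.

Put $v=0$ at all other heights. This defines $f\in\mathcal V_\eta$, and the box has height $Z=M(2\ell+8)\le50M/\eta$.

**Lemma 4.** *For every small partition and every round $m$, there are levels $(i,a)$ and $(j,b)$ such that the set*
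$$W_m=\pi\{\varphi_i>a,\ \varphi_j<b\}$$
*has two properties: $H_m(W_m)$ crosses all gates of some column, and it misses some spot.*

*Proof.* Choose a good column $I_\nu$ and $p_0\in I_\nu$. Take the sheet that begins one time unit after the start of phase 2 and ends one unit before the end of phase 4. Apply Lemma 2.

Say that a level $(i,a)$ is *ahead* where $\varphi_i>a$ and *passed* where $\varphi_i<a$. Let $U_l$ be the shadow of the set where $\lambda_{l-1}$ is passed and $\lambda_l$ is ahead. Define $V_l$ with the two levels exchanged. These open sets are disjoint, because the functions do not increase along trajectories.

For the same reason, $U_l\cap V_{l+1}$ is the shadow of the set where $\lambda_{l-1}$ and $\lambda_{l+1}$ are passed and $\lambda_l$ is ahead. To see this, use the later of the two times that witness membership. Using the earlier time gives a similar description of $V_l\cap U_{l+1}$. Every component of a set defined by such strict inequalities contains a whole core. Hence all these shadows have at most $N$ components.

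By transversality, $x_l$ belongs to a cell whose core has shadow in $U_l$, and to one whose core has shadow in $V_l$. These cells lie within phases 2–4, during which the gates do not move. By $(\ast)$, both $H_m(U_l)$ and $H_m(V_l)$ cross every gate of $I_\nu$.

The cells at $x_1$ lie within phase 2, and those at $x_r$ lie within phase 4. By $(\ast)$, their cores cross all legs of the folded square, before and after the quarter turn respectively. Thus the images of $U_l,V_l$ under $\theta_\nu^{-1}H_m$ satisfy the assumptions of Lemma 3. One of the sets $H_m(U_l)$, $H_m(V_l)$ therefore misses a spot, and we take the corresponding shadow as $W_m$. ∎

### 4.3 The Lower Bound

So far completeness has not been used. It enters in the proof of our first main result.

**Theorem 1.** *If $\varepsilon k^{3/2}\le\eta/200$, then for every $N$ there is $f\in\mathcal V_\eta$ with $N_f(k,\varepsilon)>N$.*

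*Proof.* Use the field above with $M=\lfloor2k^{3/2}\rfloor+2\le4k^{3/2}$. Then $\varepsilon Z\le1$ and $10\varepsilon\le1$, so after rescaling and a horizontal translation the box lies in $\Omega$. It suffices to show that no small partition is complete. Suppose that one is.

Take distinct rounds $m_1,\dots,m_4$. Form the test with the columns that Lemma 4 gives for $m_1,m_2$ and the spots that it gives for $m_3,m_4$. The square of this test is crossed by $W_{m_1}$, crossed vertically by $W_{m_2}$, and missed by $W_{m_3}$ and $W_{m_4}$. By (P1),
$$(W_{m_1}\cap W_{m_2})\setminus(W_{m_3}\cup W_{m_4})\neq\emptyset. \tag{3}$$

By (2) and monotonicity, there are functions $u_i,u_i':\mathbb R^2\to[-\infty,\infty]$ and real constants $T_i(a)$ such that, for every chosen value $a$,
$$\varphi_i(y,t)>a\iff t<u_i(y)+T_i(a),\qquad\varphi_i(y,t)<a\iff t>u_i'(y)+T_i(a).$$
If round $m$ uses the functions $i,j$ in Lemma 4, it follows that
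$$W_m=\{y\mid u_i(y)>u_j'(y)+c_m\} \tag{4}$$
for a real constant $c_m$. Associate the arc $i\to j$ with this round.

Two sets (4) with the same arc are nested, which (3) excludes. So the $M$ arcs are distinct.

Suppose next that rounds $m_1,\dots,m_4$ have the arcs $i\to j$, $i'\to j'$, $i\to j'$ and $i'\to j$. At a point of (3),
$$u_i>u_j'+c_{m_1},\quad u_{i'}>u_{j'}'+c_{m_2},\quad u_i\le u_{j'}'+c_{m_3},\quad u_{i'}\le u_j'+c_{m_4}.$$
These inequalities force the four values to be finite. Adding them gives $c_{m_1}+c_{m_2}<c_{m_3}+c_{m_4}$. Exchanging the two pairs of rounds gives the opposite inequality, so this configuration does not occur.

Hence no two vertices have two common out-neighbours. The out-degrees $d_i$ therefore satisfy
$$\frac{M^2}k-M\le\sum_i d_i(d_i-1)\le k^2.$$
This gives $M\le k^{3/2}+k\le2k^{3/2}$, a contradiction. ∎

The fields of Theorem 1 have very large derivatives. A simpler variant shows that the exponential in Example 2 is necessary.

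**Proposition 1.** *For all $k$ and $\eta$ there are $C,\varepsilon_0>0$ with the following property. For every integer $n\ge1$, some $Cn$-Lipschitz field $f\in\mathcal V_\eta$ satisfies $N_f(k,\varepsilon)\ge2^{n-1}$ for all $\varepsilon\le\varepsilon_0$.*

*Proof.* Use $k^2+1$ rounds, and let $P=[-1,1]\times[-3,3]$. Assign disjoint squares to the ordered pairs $(m,m')$ of distinct rounds. Choose the maps $H_m$ so that $H_m$ and $H_{m'}$ both send this square onto vertical strips of $P$ of full height. The first sends its vertical sides, and the second its horizontal sides, to the vertical sides of the strip.

Let $g$ be an admissible horseshoe that maps two disjoint horizontal strips of $P$ affinely onto two disjoint vertical strips, vertical sides to vertical sides. Then $g^n$ does the same with $2^n$ strips. In round $m$, bring $y$ to $H_m(y)$, apply $g^n$, rest for time $4$, and apply $g^{-n}$.

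The map $g^n$ is generated by $nu(w,nt)$, where $u$ is a fixed time-periodic field generating $g$. In Lemma 1 we may thus take $\mu$ proportional to $1/n$, and all first derivatives of $v$ are $O(n)$. The height of the box does not depend on $n$, so a fixed factor $\varepsilon_0$ scales it into $\Omega$.

Suppose a complete partition of mesh at most $\varepsilon_0$ has at most $k$ functions and fewer than $2^{n-1}$ cells. One of the $2^n$ vertical strips lies over a good interval. Lemma 2 and $(\ast)$, applied during the rest in round $m$, give disjoint shadows
$$W_m=\pi\{\varphi_i>a,\ \varphi_j<b\},\qquad W_m'=\pi\{\varphi_i<a,\ \varphi_j>b\}$$
whose images under $H_m$ both cross $P$. By (P1), $W_m$ meets $W_{m'}'$ whenever $m\ne m'$. So no $W_m$ contains another. But two rounds have the same pair $(i,j)$, and their sets are nested by (4). ∎

## 5 Generation of Complete Partitions from Projective Planes

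We now show that the order $\varepsilon^{-2/3}$ in Theorem 1 is the best possible. We stack $O(1/\varepsilon)$ levels and close the gap between consecutive ones along a planar graph, so that each layer falls into small cells.

Fix $f\in\mathcal V_1$ in the original scale. Put $d=\varepsilon/4$, $\tau=d/100$, $M=\lceil1/\tau\rceil+4$ and $t_e=(e-2)\tau$. The constants in Lemma 5 and Theorem 2 are absolute.

**Lemma 5.** *There are finite connected graphs $\Gamma_1,\dots,\Gamma_M$ in the $y$-plane, each with $O(\varepsilon^{-2})$ faces, such that*

1. *any two meet in finitely many transversal crossings, and no three share a point;*
2. *$\Gamma_e$ and $\Gamma_{e+1}$ cross $O(\varepsilon^{-2})$ times;*
3. *every connected subset of $\{|t-t_e|\le3\tau\}$ that meets $\Omega$, and whose shadow misses $\Gamma_e$, has diameter at most $\varepsilon$.*

*Property 3 persists under homeomorphisms of the $y$-plane sufficiently close to the identity.*

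*Proof.* Consider the grid of lines on which $p$ or $q$ belongs to $(e/3+\mathbb Z)d$. Let $G_e$ be its part in a square of side $O(1)$ that is bounded by grid lines and contains $[-1,2]^2$. Let $P_e$ be the set of crossings of grids $e$ and $e+1$.

The sets $P_{e-1}$ and $P_e$ are at distance at least $d/3$. Choose a smooth $\chi_e:\mathbb R^2\to[0,1]$ with gradient at most $10/d$, equal to $0$ within $d/10$ of $P_{e-1}$ and to $1$ within $d/10$ of $P_e$. The surface $z=t_e+\tau\chi_e(w)$ has slope at most $1/10$, so every trajectory meets it once, transversally. Lift $G_e$ to this surface, and let $\Gamma_e$ be the shadow of the lift.

Suppose the lifts of $w\in G_e$ and $w'\in G_{e+1}$ lie on one trajectory. Then $|w-w'|\le2\tau$, so both points are within $2\tau$ of $P_e$. There both surfaces have height $t_{e+1}$, and hence $w=w'$. Thus $\Gamma_e$ and $\Gamma_{e+1}$ have $O(\varepsilon^{-2})$ common points, all of them transversal crossings.

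Each point of a set as in property 3 flows, in time at most $4\tau$ in either direction, to the lift of one fixed face of $G_e$. This face is a square of side $d$, because the set meets $\Omega$. The diameter of the set is therefore at most $\sqrt2d+14\tau<\varepsilon/2$. This margin and uniform continuity on compact sets give the last assertion.

Finally, small generic translations of the graphs give property 1 by Sard's theorem, and they preserve properties 2 and 3. ∎

Next we assign clocks to levels. Choose an odd prime $n\ge M^{1/3}$ with $n=O(M^{1/3})$. The incidence graph of the projective plane of order $n$ is connected and bipartite, and it has no four-cycle. It has $k=2(n^2+n+1)=O(\varepsilon^{-2/3})$ vertices, all of even degree $n+1$, and more than $n^3$ edges.

An Euler tour therefore contains a walk $i_0,\dots,i_M$ that repeats no edge. Step $e$ of this walk is the arc $i_{e-1}\to i_e$. For $h\in\mathbb R^k$, put
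$$S_e=e+h_{i_e},\qquad g_e=S_e-S_{e-1}.$$

**Lemma 6.** *For every $J\subseteq\{1,\dots,M\}$ with $|J|\le2$, there is $h^J\in[-1.2,1.2]^k$ such that*

1. *$g_e<0$ for $e\in J$, and $g_e>0$ for $e\notin J$;*
2. *$S_l<S_{l+2}$ unless $J=\{l+1,l+2\}$.*

*Proof.* The gap of a step $a\to b$ is $1-(h_a-h_b)$. Coordinates that are not mentioned below are zero.

If $|J|\le1$, or the two steps share their tail or their head, give the tails the value $0.6$ and the heads the value $-0.6$.

If the steps $a\to b$ and $a'\to b'$ have no common vertex, then $ab'$ and $a'b$ are not both edges. Say that $a'b$ is not. Put $(h_a,h_b,h_{a'},h_{b'})=(0.4,-0.8,0.8,-0.4)$.

If the steps form a path $a\to b\to b'$, put $(h_a,h_b,h_{b'})=(1.2,0,-1.2)$. Give the other neighbours of $a$ the value $0.4$, and those of $b'$ the value $-0.4$. This is consistent, because $b$ is the only common neighbour of $a$ and $b'$.

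In each case $h$ drops by $1.2$ along the steps in $J$ and changes by at most $0.8$ along all other edges. This proves property 1. Two coordinates differ by $2$ or more only for the pair $a,b'$ in the last case. The walk can pass from $a$ to $b'$ in two steps only through $b$, which proves property 2. ∎

**Theorem 2.** *There is an absolute constant $C$ such that $N_f(k,\varepsilon)\le C\varepsilon^{-3}$ for all $f\in\mathcal V_1$ and all $k\ge C\varepsilon^{-2/3}$. The partitioning functions can be chosen smooth, with constant negative derivative along $f$.*

*Proof.* **The functions.** Take a locally finite topological triangulation of the plane that contains every $\Gamma_e$ as a subcomplex. Triangulate small neighbourhoods of the crossings first, so that only four triangles meet at each crossing. Divide every triangle into three quadrilaterals, using its barycenter and the midpoints of its edges. To each corner $y$ of a quadrilateral, assign the vector $h^{J(y)}$, where $J(y)=\{e\mid y\in\Gamma_e\}$.

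Identify the quadrilaterals with $[0,1]^2$, compatibly along edges. Let $\sigma:[0,1]\to[0,1]$ be smooth, nondecreasing and zero near $0$, with $\sigma(1-s)=1-\sigma(s)$. On each quadrilateral, let $h$ be the bilinear interpolant of the corner values, composed with $\sigma\times\sigma$.

Then $h$ is constant near corners, and near an edge it depends only on the coordinate along that edge. So $h$ is smooth for a smooth structure obtained by gluing the squares. By (P4), after moving the whole picture by a homeomorphism close to the identity, $h$ is smooth in the usual sense.

Put $\varphi_i(y,t)=h_i(y)-t/\tau-2$. For each $e$, choose the value $-e$ for $\varphi_{i_e}$. The corresponding level is the graph $t/\tau+2=S_e(y)$. Since $\psi_i=-1/\tau$, condition (2) holds for all values.

By Sard's theorem, an arbitrarily small change of the chosen values makes the levels transversal. It preserves the strict inequalities of Lemma 6, and we keep the notation. We also have $S_l<S_{l'}$ everywhere if $l'\ge l+3$.

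**The mesh.** Every extended cell has the form
$$\{S_l\le t/\tau+2\le S_{l'}\ \text{ for all } l\in I,\ l'\notin I\},$$
where $I\subseteq\{0,\dots,M\}$ is the set of levels below it. If it meets $\Omega$, then $0\in I$ and $M\notin I$. So $e-1\in I$ and $e\notin I$ for some $e$. On this extended cell, $|t-t_e|\le3\tau$ and $g_e\ge0$. Since $g_e<0$ on $\Gamma_e$, Lemma 5 bounds the mesh by $\varepsilon$.

**The number of cells.** Put $A_e^+=\{g_e\ge0\}$ and $A_e^-=\{g_e\le0\}$. In each quadrilateral, $g_e$ is monotone along both coordinate directions. Hence every point of $A_e^\pm$ is joined within that set to a corner.

The corners in $A_e^-$ lie on $\Gamma_e$, so $A_e^-$ is connected. Each corner in $A_e^+$ is joined within $A_e^+$ to a barycenter. Barycenters in the same face of $\Gamma_e$ are joined through midpoints of edges outside $\Gamma_e$. So $A_e^+$ has $O(\varepsilon^{-2})$ components.

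If $I$ is empty or full, the extended cell is the connected region below or above all levels. Otherwise its fibers are intervals with continuous endpoints, so it has as many components as its shadow
$$D_I=\{S_l\le S_{l'}\ \text{ for all } l\in I,\ l'\notin I\}.$$
Let $e$ be the least index outside $I$. If $D_I\ne\emptyset$, then $I\subseteq\{0,\dots,e+2\}$. Thus only $O(M)$ sets $I$ occur.

Let $E$ be the union of the quadrilaterals at the crossings of $\Gamma_{l+1}$ and $\Gamma_{l+2}$, for $|l-e|\le2$. There are $O(\varepsilon^{-2})$ of them. In each, $D_I$ is the preimage under $\sigma\times\sigma$ of a set defined by boundedly many bilinear inequalities. The fibers of $\sigma\times\sigma$ are connected, so this preimage has boundedly many components. Hence $O(\varepsilon^{-2})$ components of $D_I$ meet $E$.

Outside $E$, Lemma 6 gives $S_l<S_{l+2}$ for $|l-e|\le2$. Therefore, outside $E$,
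$$D_I=\begin{cases}A_e^+&\text{if }I=\{0,\dots,e-1\},\\ A_{e+1}^-&\text{if }I=\{0,\dots,e-1,e+1\},\\ \emptyset&\text{if }e+2\in I.\end{cases}$$
A component of $D_I$ that misses the closed set $E$ is thus a component of $A_e^+$ or $A_{e+1}^-$. So $D_I$ has $O(\varepsilon^{-2})$ components, and there are $O(M\varepsilon^{-2})=O(\varepsilon^{-3})$ cells. ∎

One may ask whether the exact clock $\dot z=1$ is needed in Theorem 2. The next example shows that without it, one clock per level is optimal up to a constant factor.

**Example 3.** Let $\eta\le1/4$, and allow all smooth fields within distance $2\eta$ of $(0,0,1)$. Every trajectory crosses each plane of Example 1 once, transversally. Using the signed time to each plane as a separate function gives a complete partition with $O(1/\varepsilon)$ clocks and $O(\varepsilon^{-3})$ cells.

Conversely, let $\varepsilon(k+3)\le\eta/50$, and take the field of Section 4.2 with $M=k+3$. Multiply it by a smooth function of $y$ with values in $[1/(1+\eta),1]$. Let this factor be $1$ on the test squares with $m_1<m_2$, and $1/(1+\eta)$ on the other test squares. The trajectories are unchanged as curves.

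Suppose a small partition is complete. By Lemma 2 and $(\ast)$, each round contains a point of a level, and two cells at this point, on opposite sides of the level, whose cores cross all gates of a column. Two rounds $m<m'$ use levels $(i,a)$ and $(i,a')$ of the same function. Let $\Delta\ge\ell$ be the difference in height between the two points, and let $T$ be the time in (2) from $a$ to $a'$.

By (P1), a fast trajectory passes from $\{\varphi_i>a\}$ to $\{\varphi_i<a'\}$ in time at most $\Delta+2$. Likewise, a slow trajectory passes from $\{\varphi_i<a\}$ to $\{\varphi_i>a'\}$ in time at least $(1+\eta)(\Delta-2)$. Hence
$$(1+\eta)(\Delta-2)<T<\Delta+2,$$
which contradicts $\eta\Delta\ge21$. Since $N$ was arbitrary, the number of cells is unbounded over this class.

Theorem 1 has no analogue in the plane.

**Example 4.** Let $\dot p=v(p,z)$, $\dot z=1$, with $v$ smooth and $|v|\le1$. Let $P$ be the set of coordinates $y$ of the trajectories through the points of $(\varepsilon\mathbb Z/10)^2\cap[-1,2]^2$. Choose a smooth function $u$ that alternates between $3$ and $-2$ on consecutive points of $P$. Let it have nonzero derivative between these points and be constant beyond the extreme ones.

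Use the function $-t$ with levels at the heights of this lattice, and the function $u(y)-t$ with the single value $0$. The shadow of a cell that meets the unit square contains at most one point of $P$. So this complete partition has two clocks, mesh at most $\varepsilon$ and $O(\varepsilon^{-3})$ cells, whatever $v$ is.

## 6 Conclusion

For the three-dimensional systems (1), sound abstractions of size $O(\varepsilon^{-3})$ need only three clocks. Complete abstractions need order $\varepsilon^{-2/3}$ clocks before their size has any bound that is uniform over the class, and this order already gives the optimal size. The preference for sound abstractions expressed in [2] thus has a quantitative reason that does not involve equilibria.

Our lower bounds count connected cells and use the planarity of the space of trajectories. We do not determine the threshold in dimension four or higher.
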